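# GainCut: A Logarithmic Approximation for the Gain of Few Federated Clusters, Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

Clustered federated learning serves groups of nodes with separate models in order to beat a single global model. We study how much of this improvement a polynomial-time server can secure. Each of M nodes reports its predictions on a common probe set. The *gain* of a clustering is the resulting drop in cross-entropy, which equals the mutual information between clusters and predictions. We propose GainCut, a randomized O(K + log M)-approximation of the best gain with K clusters, for arbitrary predictions and without any separation assumption. We prove that the logarithm is necessary. Under Gap-ETH, no polynomial-time algorithm achieves ratio o(log M), even with two clusters and two classes. A constant ratio is NP-hard, and ratio (log M)^{1−ε} is impossible unless NP has randomized quasi-polynomial algorithms. Under Gap-ETH the threshold is therefore Θ(log M) whenever 2 ≤ K = O(log M). The same threshold holds for the trace term of ClusterFL's objective on centered weights.

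**Additional Key Words and Phrases:** Federated learning, clustering, mutual information, hardness of approximation

## 1 INTRODUCTION

A single federated model often serves heterogeneous users poorly. ClusterFL, by Ouyang et al. [1], responds by grouping similar nodes. Its objective rewards the term tr(FᵀWWᵀF), where W holds the nodes' weights and F indicates their clusters. For neural networks, it compares nodes by the Kullback–Leibler (KL) divergence of their outputs, and it obtains F from a spectral relaxation. The case for this design is the measured improvement over a global model. However, nothing guarantees that the clusters it finds capture a definite share of the available improvement.

Approximation algorithms for clustering mostly bound a different quantity, the *loss* that remains inside the clusters. Loss and gain add up to a constant, so they have the same optimizers. Their approximations are unrelated: a clustering can have almost optimal loss and no gain at all.

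In this paper, we study the approximability of the gain, and determine it under Gap-ETH when there are at most logarithmically many clusters. Our contributions are as follows:

- We give a randomized polynomial-time O(K + log M)-approximation for arbitrary, explicitly given output distributions. To our knowledge, no multiplicative guarantee of this kind was known for general alphabets.
- We prove a matching worst-case lower bound under Gap-ETH, for 2 ≤ K = O(log M). The same reduction gives weaker bounds under weaker assumptions.
- We determine the value of extra clusters. With a budget of K′ = O(log M) clusters, against the best K ≤ K′ clusters, the optimal ratio under Gap-ETH is Θ((K/K′) log M). For fixed K and ε, polylogarithmically many clusters recover a 1 − ε share of the optimal gain.
- We transfer the threshold to the trace term of [1], and the lower bound to the discrepancy of a matrix. Under Gap-ETH, the logarithmic factor in the classical comparison of discrepancy with the spectral norm cannot be avoided by any efficient method.

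Section 2 reviews related work and Section 3 gives the motivation. Sections 4 and 5 present GainCut, and Section 6 presents the lower bound. Section 7 discusses limitations and Section 8 concludes. Proofs are in the appendices.

## 2 RELATED WORK

**Clustered Federated Learning.** Sattler et al. [2] split clients recursively by gradient similarity. Ghosh et al. [3] alternate between assignment and training. Their analyses assume separated clusters. ClusterFL [1] uses the spectral relaxation of K-means [4], and its analysis concerns convergence to stationary points.

**Information-Theoretic Clustering.** For the loss, Chaudhuri and McGregor [5] give an O(log M)-approximation, and Cicalese and Laber [6] prove APX-hardness. Maximizing the gain is the hard-assignment form of the information bottleneck [7], also called channel quantization. When the predicted variable takes only two values in total, it can be solved exactly [8], and a fast submodular approximation exists [9]. Bhatt et al. [10] bound how much information a quantizer can retain in the worst case. We instead compete with the best quantizer of each instance, over any alphabet.

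**Discrepancy and Matrix Norms.** Discrepancy and spectral norm agree up to a logarithmic factor [11, 12], and our dyadic rounding follows that argument. We combine it with a standard variational bound on KL divergence [13] and the Grothendieck rounding of Alon and Naor [14]. Bhaskara et al. [15] study related ratio objectives. Our reduction borrows three ideas: testing first-level Fourier coefficients [16], tensoring p→p norms [17], and using unordered tuples as in birthday repetition [18]. Its new step is to keep every intermediate tensor power and bound them all by one telescoping potential. That potential is a variant of the K-functional of interpolation theory [19].

## 3 MOTIVATION

### 3.1 Loss and Gain

Suppose the best clustering removes 1% of the nodes' total divergence from their average. Putting all nodes into one cluster then approximates the optimal loss within 1.02, and gains nothing. A guarantee on the loss is thus silent precisely when individual variation is large and shared structure is subtle.

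### 3.2 Limits of the Spectral Step

Two obstacles separate an eigenvector from a good clustering.

First, quadratic scores overrate rare events. Let node 1 always emit a private symbol. Let the other nodes emit a bit that equals 1 with probability 3/4 for half of them and 1/4 for the rest. After the usual χ² normalization, the leading centered singular vector only isolates node 1. This gains O(log M / M), whereas separating the two halves gains a constant.

Second, a vector can spread its energy over many scales. Take the M scalar weights ±1/√i, for i ≤ M/2. Their spectral value is Θ(log M), but every set S satisfies (Σ_{i∈S} w_i)²/|S| ≤ 4.

We show that the first obstacle can be removed efficiently, and that the second is computationally hard to remove.

## 4 APPROACH OVERVIEW

**Algorithm.** Each node uploads its predictions once. The server solves a semidefinite relaxation of the most informative single cluster. An exponential penalty in this relaxation prevents rare events from dominating. Rounding gives each node a sign and one of O(log M) magnitudes, which define its cluster.

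**Lower Bound.** We turn a 3-CNF formula into an operator B that never increases the L₂ norm. If the formula is satisfiable, B maps a ±1 vector to a 0/1 vector of the same norm. If it is far from satisfiable, B strictly contracts the L₄ norm of every vector. We apply B to t tensor coordinates, one after another, and record all stages as nodes. A satisfying assignment keeps the same magnitude in every stage, so one cluster collects it t + 1 times. Otherwise magnitudes drift downward, and every cluster collects only a constant.

## 5 GAIN-BASED CLUSTERING FRAMEWORK

### 5.1 Problem Formulation

Node i has a distribution p_i on a finite set 𝒵, given explicitly by rational numbers. In federated learning, z = (x, y) consists of a uniformly random probe x and a class y drawn from the node's softmax output. Then KL(p_i‖p_j) is the average KL divergence between the two models' outputs. We assume nothing about the models.

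For a nonempty S ⊆ [M], let p_S be the average of the p_i over S, and let p̄ = p_{[M]}. We discard outcomes with p̄(z) = 0. The distribution p_S minimizes the cross-entropy of the nodes in S. For a partition 𝒫, define

$$g(S)=\frac{|S|}{M}\,\mathrm{KL}(p_S\|\bar p),\qquad G(\mathcal P)=\sum_{S\in\mathcal P}g(S).$$

The gain G is exactly the improvement over one global model:

$$\frac1M\sum_i \mathrm{KL}(p_i\|\bar p)-\frac1M\sum_{S\in\mathcal P}\sum_{i\in S}\mathrm{KL}(p_i\|p_S)=G(\mathcal P).$$

Equivalently, G(𝒫) = I(T; Z), where T is the cluster of a uniformly random node i and Z ∼ p_i. Let OPT_K be the largest gain with at most K clusters. Put

$$g^*=\max_S g(S),\qquad L=\lfloor\log_2M\rfloor+2 .$$

Clearly OPT_K ≤ K g*.

### 5.2 Optimize the Relaxation

Let ψ(h) = e^h − 1 − h and A_{iz} = (p_i(z) − p̄(z))/M. For δ ∈ {1/M, 2/M, …, 1}, consider the following program over vectors u_i and v_z:

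$$\max\ \mathcal B-\mathcal R,\qquad \mathcal B=\sum_{i,z}A_{iz}\langle u_i,v_z\rangle,\qquad \mathcal R=\delta\sum_z\bar p(z)\,\psi(\|v_z\|), \tag{1}$$

$$\text{s.t.}\quad \|u_i\|\le1,\qquad \frac1M\sum_i\|u_i\|^2\le\delta,\qquad \|v_z\|\le\ln M .$$

The function ψ(√s) = Σ_{k≥2} s^{k/2}/k! is convex in s. Hence (1) maximizes a concave function of the Gram matrix over a convex set.

### 5.3 Learn Cluster Structure

We use the following result of Alon and Naor [14]. Given a real matrix (c_{iz}), a randomized algorithm finds signs ε_i, ε′_z such that

$$\sum_{i,z}c_{iz}\,\varepsilon_i\varepsilon'_z\ \ge\ \frac12\max_{\|x_i\|,\|y_z\|\le1}\sum_{i,z}c_{iz}\langle x_i,y_z\rangle. \tag{2}$$

Their rounding achieves ratio 0.56 in expectation. Repetition gives (2) with failure probability η, in time polynomial in the input size and log(1/η).

**Algorithm 1: One split of GainCut**

1. Solve (1) for every δ and keep the best solution.
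2. Let a_i be the least integer power of two that is at least max{‖u_i‖, √δ}. Let b_z = ‖v_z‖.
3. Apply (2) to the matrix c_{iz} = a_i A_{iz} b_z.
4. Group together the nodes with the same value of a_i ε_i.

Given a budget of K′ clusters, GainCut keeps the K′ − 1 groups with the largest g and merges the rest. Its *recursive* version instead applies Algorithm 1 inside every current cluster, for r rounds. Neither version needs to know K.

### 5.4 Approximation Analysis

**Theorem 1.** *For arbitrary p₁, …, p_M, GainCut runs in time polynomial in the input length and r. With probability at least 0.99, the following hold for all K simultaneously.*

*(a) With budget K′ ≥ 2, it returns at most K′ clusters with*

$$G\ \ge\ \frac{1}{150K}\,\min\Big\{1,\frac{K'-1}{L}\Big\}\,\mathrm{OPT}_K .$$

*(b) With r recursive rounds, it returns at most L^r clusters with G ≥ (1 − e^{−r/(150K)}) OPT_K.*

**Remark 1.** For K′ = K, part (a) gives ratio 150·max{K, 2L}. Part (b) recovers a 1 − ε share with (log M)^{O(K log(1/ε))} clusters. The proof is in Appendix A.

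## 6 COMPUTATIONAL LIMITS

In the *ε₀-gap 3SAT* problem, we are given a 3-CNF formula with m clauses. We must distinguish satisfiable formulas from those in which every assignment violates at least ε₀m clauses. By the PCP theorem [20], this is NP-hard for some constant ε₀ > 0. Our strongest bound uses the randomized form of the following standard hypothesis [18, 21].

**Assumption 1 (Gap-ETH).** *There are ε₀, ζ > 0 such that no randomized algorithm solves ε₀-gap 3SAT in time O(2^{ζm}).*

**Theorem 2.** *Let K = K(M) be computable in polynomial time, with 2 ≤ K ≤ M^{1/3} for large M. Suppose a polynomial-time algorithm returns, with probability at least 2/3, at most K′(M) clusters with gain at least OPT_K/α(M). Put ρ = αK′/K.*

*(a) If ρ = O(1), then NP ⊆ BPP.*

*(b) If ρ = O((log M)^{1−ε}) for some ε > 0, then NP ⊆ BPTIME(2^{polylog n}).*

*(c) If ρ = o(log M), then Assumption 1 is false.*

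*This holds even when there are two classes and all predicted probabilities lie in [1/4, 3/4].*

**Remark 2.** When K′ = O(log M), Theorem 1(a) achieves ρ = O(log M). Under Gap-ETH it is therefore optimal in this range, in its dependence on K, K′ and M. In particular, securing a constant share of the gain of the best *two* clusters takes logarithmically many clusters. The reduction is deterministic, so a deterministic algorithm in (a) would give P = NP.

The reduction passes through vectors. For w₁, …, w_M ∈ ℝ^d with sum zero, let

$$\mathrm{val}(S)=\frac{1}{|S|}\Big\|\sum_{i\in S}w_i\Big\|^2 .$$

Then Σ_{S∈𝒫} val(S) = tr(FᵀWWᵀF), where F is the normalized cluster indicator matrix of [1].

**Corollary 3.** *Theorem 1(a), with 300 in place of 150, and Theorem 2(a)–(c) also hold for maximizing tr(FᵀWWᵀF) over partitions, for centered W. Moreover, approximating the discrepancy*

$$\mathrm{disc}(H)=\max_{S,S'\neq\emptyset}\frac{|1_S^{\mathsf T}H\,1_{S'}|}{\sqrt{|S||S'|}}$$

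*of an M × M positive semidefinite matrix with zero row sums, within a factor ρ, has the consequences (a)–(c) of Theorem 2.*

The spectral norm approximates disc(H) within O(log M) [11, 12], so the last bound is also tight under Gap-ETH. The proofs are in Appendix B.

## 7 DISCUSSION

### 7.1 Scope of the Guarantees

The gain is measured on the probe set, and each cluster is served by the average of its members' predictions. We do not analyze local training, sampling error, or distillation of that average into one network. The hard instances use many probes and have small absolute gain. Theorem 2 thus limits relative guarantees, and does not exclude additive ones. We report no experiments.

### 7.2 Open Cases

When K is much larger than log M, a gap remains between our upper bound O(K) and our logarithmic lower bound. NP-hardness alone excludes only constant ratios in our proof. The full logarithmic bound needs Gap-ETH.

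## 8 CONCLUSION

We gave an O(K + log M)-approximation for the cross-entropy that clustering gains over a global model, for arbitrary predictions on a common probe set. Under Gap-ETH, this ratio is optimal up to a constant for 2 ≤ K = O(log M). The same threshold governs the trace term of ClusterFL on centered weights.

## APPENDICES

## A PROOF OF THEOREM 1

We first show that the relaxation has a large value, and then that rounding preserves it. We assume M ≥ 2.

**Lemma 1.** *For some δ, program (1) has value at least g\*/4.*

*Proof.* Take S with g(S) = g\*, and set δ = |S|/M. Put s_z = p_S(z)/p̄(z) − 1, which lies in [−1, M − 1]. Define φ(s) = (1 + s) ln(1 + s) − s. Since Σ_z p̄(z)s_z = 0, we have

$$g^*=\delta\sum_z\bar p(z)\,\varphi(s_z).$$

Choose the one-dimensional vectors u_i = 1[i ∈ S] and v_z = sign(s_z) ln(1 + |s_z|). They are feasible, and

$$\mathcal B-\mathcal R=\delta\sum_z\bar p(z)\big[s_zv_z-\psi(|v_z|)\big]=\delta\sum_z\bar p(z)\,\varphi(|s_z|).$$

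It remains to show φ(s) ≤ 4φ(|s|) for s ∈ [−1, 0]. The inequality ln(1 + s) ≤ s gives φ(s) ≤ s². Also φ(0) = φ′(0) = 0 and φ″ ≥ 1/2 on [0, 1], so φ(|s|) ≥ s²/4. □

**Lemma 2.** *Start from any feasible solution of (1). If (2) holds, steps 2–4 of Algorithm 1 produce at most L groups, with gain at least (𝓑 − 𝓡)/32.*

*Proof.* Each a_i is a power of two in [M^{−1/2}, 1]. So a_iε_i takes at most L values. Moreover a_i² ≤ 4(‖u_i‖² + δ), which gives

$$\frac1M\sum_i a_i^2\le8\delta. \tag{3}$$

The vectors u_i/a_i and v_z/b_z lie in the unit ball, where we read 0/0 as 0. Put f_i = a_iε_i and h_z = b_zε′_z. By (2),

$$\sum_{i,z}A_{iz}f_ih_z\ge\mathcal B/2. \tag{4}$$

For x ≥ 0 and real y, we have x ln x ≥ xy − e^y + x. Apply this with x = q(z)/p̄(z), and average over p̄. For every distribution q and every function y on 𝒵, we obtain

$$\mathrm{KL}(q\|\bar p)\ge\sum_z\big(q(z)-\bar p(z)\big)y_z-\sum_z\bar p(z)\,\psi(y_z). \tag{5}$$

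The value f_i is constant on each group S. Use (5) with q = p_S and y_z = f_ih_z/16. Multiplying by |S|/M and summing over the groups gives

$$G\ge\frac1{16}\sum_{i,z}A_{iz}f_ih_z-\frac1M\sum_{i,z}\bar p(z)\,\psi(f_ih_z/16).$$

The power series of ψ shows that ψ(±θb) ≤ θ²ψ(b) for θ ∈ [0, 1] and b ≥ 0. Take θ = a_i/16. By (3), the last term is at most 8𝓡/256 = 𝓡/32. By (4), the first term is at least 𝓑/32. □

*Proof (Theorem 1).* If all p_i coincide, every gain is zero. Otherwise, Pinsker's inequality applied to a singleton gives g\* ≥ 2^{−poly(input length)}. The objective of (1) is concave with a polynomial Lipschitz constant, over an explicit bounded convex body. The ellipsoid method [22] therefore solves (1) in polynomial time to an additive error far below g\*. By Lemmas 1 and 2, an exact split has gain at least g\*/128. We use the bound g\*/150, which absorbs all numerical error. We repeat (2) often enough that all calls succeed together with probability 0.99.

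For (a), the best K′ − 1 of at most L groups carry at least a min{1, (K′ − 1)/L} share of the gain. The merged remainder has g ≥ 0. Since g\* ≥ OPT_K/K, the claim follows.

For (b), let T\* be the cluster label in an optimal K-clustering. Let T and T′ be the labels before and after one round. Inside each current cluster, T\* defines a clustering with at most K parts. So the split of that cluster achieves at least a 1/(150K) share of the gain of T\* there. Averaging over the clusters and using the chain rule,

$$I(T';Z)-I(T;Z)=I(T';Z\mid T)\ge\frac{I(T^*;Z\mid T)}{150K}\ge\frac{\mathrm{OPT}_K-I(T;Z)}{150K}.$$

After r rounds, OPT_K − G ≤ (1 − 1/(150K))^r OPT_K. Each round multiplies the number of clusters by at most L, and makes at most M calls to Algorithm 1. □

## B PROOF OF THEOREM 2

Lemma 3 builds the operator, and Lemma 4 controls its iterates. Lemma 5 turns the iterates into vectors, and Lemma 6 turns vectors into predictions.

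Fix an instance of ε₀-gap 3SAT with m clauses. Standard padding changes m and ε₀ by constant factors, and lets us assume that each clause has three distinct variables. We call the two cases YES and NO. On a finite set with measure ν, we write ‖f‖_q^q = Σ_ω ν(ω)|f(ω)|^q.

**Lemma 3.** *In polynomial time, we can construct measured sets Ω and Ω′ and a rational linear map B: ℝ^Ω → ℝ^{Ω′} with the following properties. The sets satisfy |Ω| ≤ 128m, |Ω′| = 7m, ν(Ω) = 1 and ν(Ω′) = 7. There is a constant β = β(ε₀) ∈ (0, 1] such that:*

1. *‖Bf‖₂ ≤ ‖f‖₂ for all f.*
2. *In the YES case, there is f: Ω → {±1} such that Bf is the indicator of a set of measure 1.*
3. *In the NO case, ‖Bf‖₄⁴ ≤ (1 − β)‖f‖₄⁴ for all f.*

*Proof.* Give Γ = {±1}⁷ the uniform probability measure. For φ: Γ → ℝ and ℓ ∈ [7], let φ̂(ℓ) = E_γ[φ(γ)γ_ℓ]. By Bessel's and Jensen's inequalities,

$$\sum_\ell\hat\phi(\ell)^4\le\Big(\sum_\ell\hat\phi(\ell)^2\Big)^2\le\|\phi\|_2^4\le\|\phi\|_4^4 .$$

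Thus Δ(φ) := ‖φ‖₄⁴ − Σ_ℓ φ̂(ℓ)⁴ is nonnegative. If Δ(φ) = 0, then at most one coefficient is nonzero and φ lies in the span of the γ_ℓ. So φ is a multiple of a single γ_ℓ.

*Construction.* For a clause C, list the satisfying assignments of its three variables as σ¹, …, σ⁷ ∈ {±1}³, in lexicographic order. Let σ⁰ be the falsifying assignment. For each variable v of C, put γ^{C,v} = (σ¹_v, …, σ⁷_v) ∈ Γ. These three points are distinct from each other and from the all-ones point **1**.

Form Ω from the pairs (C, γ) by two kinds of identification:

- All pairs (C, **1**) become one point, called ⋆.
- For each variable v, all pairs (C, γ^{C,v}) become one point, called v.

Give Ω the image of the uniform probability measure on pairs. A function f on Ω restricts to a function f_C on Γ for each clause, and ‖f‖_q^q = E_C‖f_C‖_q^q.

Let Ω′ consist of the pairs (C, ℓ), each with measure 1/m. Define (Bf)(C, ℓ) = f̂_C(ℓ). Property 1 follows from Bessel's inequality.

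*YES case.* Fix a satisfying assignment, and let ℓ(C) index its restriction to C. Set f_C(γ) = γ_{ℓ(C)}. This respects the identifications: f(⋆) = 1, and f(v) is the value assigned to v. The function Bf is the indicator of {(C, ℓ(C))}, which has measure 1.

*NO case.* Given f, put x = f(⋆). Assign +1 to the variable v if x·f(v) ≥ 0, and −1 otherwise. Call a clause *bad* if this assignment violates it or if ‖f_C‖₄ ≥ 2|x|.

We claim that Δ(f_C) ≥ κ‖f_C‖₄⁴ for every bad clause, where κ ∈ (0, 1] is an absolute constant. By homogeneity, it suffices to consider the functions φ with ‖φ‖₄ = 1 that satisfy at least one of the conditions

$$|\phi(\mathbf 1)|\le\tfrac12,\qquad\qquad \sigma^0_v\,\phi(\mathbf 1)\,\phi(\gamma^{C,v})\ge0\ \text{ for all three variables } v \text{ of } C.$$

These functions form a compact set. The set contains no φ = ±γ_ℓ. Indeed, such a φ has |φ(**1**)| = 1 and φ(**1**)φ(γ^{C,v}) = σ^ℓ_v, while σ^ℓ ≠ σ⁰. Hence Δ has a positive minimum on the set. There are only eight clause types, so the claim follows.

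Let Y = E_C[‖f_C‖₄⁴ · 1(C is bad)]. At least an ε₀ fraction of the clauses are violated, and every clause has ‖f_C‖₄⁴ ≥ x⁴/128. So Y ≥ ε₀x⁴/128. Clauses that are not bad have ‖f_C‖₄⁴ ≤ 16x⁴. Therefore

$$\|f\|_4^4\le Y+16x^4\le(1+2048/\varepsilon_0)\,Y .$$

On the other hand, ‖f‖₄⁴ − ‖Bf‖₄⁴ = E_C Δ(f_C) ≥ κY. Property 3 follows with β = κ/(1 + 2048/ε₀). □

Fix an integer t with 1 ≤ t ≤ m. For 0 ≤ j ≤ t, let Ω_j = (Ω′)^j × Ω^{t−j}, with the product measure ν. For a function f on Ω^t, define

$$f_j=(B^{\otimes j}\otimes I^{\otimes(t-j)})\,f ,$$

which is a function on Ω_j.

**Lemma 4.** *In the NO case, for every f and every τ > 0,*

$$\sum_{j=0}^{t}\nu\{\omega\in\Omega_j:|f_j(\omega)|\ge\tau\}\ \le\ \frac{16\,\|f\|_2^2}{\beta\tau^2}.$$

*The right side does not depend on t.*

*Proof.* Define

$$Q_j=\min_{e+h=f_j}\Big(\|e\|_2^2+\tau^{-2}\|h\|_4^4\Big).$$

Let (e_j, h_j) attain the minimum, and put D_j = τ^{−2}‖h_j‖₄⁴.

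The minimization is pointwise, and its first-order condition is f_j = h_j + 2h_j³/τ². The right side is odd and increasing in h_j, and equals 3τ/4 at h_j = τ/2. So |f_j| ≥ τ implies |h_j| ≥ τ/2. Consequently

$$D_j\ge\frac{\tau^2}{16}\,\nu\{|f_j|\ge\tau\}. \tag{6}$$

For j < t, we have f_{j+1} = B_j f_j, where B_j applies B to coordinate j + 1. Apply Lemma 3 with the other coordinates fixed, and integrate over them. This shows ‖B_j e_j‖₂ ≤ ‖e_j‖₂ and ‖B_j h_j‖₄⁴ ≤ (1 − β)‖h_j‖₄⁴. The decomposition f_{j+1} = B_j e_j + B_j h_j then gives

$$Q_{j+1}\le Q_j-\beta D_j .$$

Also Q_t ≥ D_t ≥ βD_t, and Q₀ ≤ ‖f‖₂². Telescoping yields β Σ_{j=0}^t D_j ≤ ‖f‖₂². Combining this with (6) proves the lemma. □

The sets Ω_j have size about m^t, which would cost a factor log m in the final bound. We avoid this by using only symmetric functions. Put

$$N=\binom{135m+t}{t}.$$

Since t ≤ m, we have N ≥ 136^t.

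**Lemma 5.** *Let 2 ≤ K ≤ N and M = N³. In time N^{O(1)}, we can construct M rational vectors with sum zero such that:*

1. *In the YES case, there are K − 1 disjoint sets of vectors, each with val ≥ 2Nt.*
2. *In the NO case, every nonempty set has val ≤ 1024N/β.*

*Proof.* Call two points of Ω_j equivalent if they differ by a permutation of the first j coordinates and a permutation of the last t − j coordinates. The equivalence classes, over all j, correspond to multisets of size t from Ω ⊔ Ω′. So there are at most N classes. If f is symmetric, then f_j is constant on each class o of Ω_j. We write F(o) for this value.

*Coordinates.* For each class c of Ω₀, choose an integer power of two r_c with 1 ≤ r_c² ν(c) < 4. Parametrize the symmetric functions as f = Σ_c y_c r_c 1_c. With ‖y‖ the Euclidean norm,

$$\|y\|^2\le\|f\|_2^2\le4\|y\|^2. \tag{7}$$

Each F(o) is linear in y, say F(o) = ⟨w_o, y⟩.

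The vector w_o can be computed in time N^{O(1)}. Take a representative (ω₁, …, ω_t) of o, and expand the polynomial

$$\prod_{a\le j}\Big(\sum_{\eta\in\Omega}B(\omega_a,\eta)X_\eta\Big)\prod_{a>j}X_{\omega_a}$$

one factor at a time. At most N monomials appear. The coordinate w_o(c) is r_c times the coefficient of the monomial corresponding to c. The measure ν(o) is a product of multinomial coefficients and point masses, so it is also computable.

*One block.* For each class o, take n_o = ⌊2Nν(o)⌋ copies of w_o and n_o copies of −w_o. These vectors sum to zero. Their number is at most 4N Σ_{j≤t} 7^j < 5·7^t N ≤ N².

In the YES case, let f be the t-th tensor power of the function from Lemma 3. It is symmetric with ‖f‖₂ = 1, so ‖y‖ ≤ 1 by (7). Each f_j takes values in {0, ±1}, and its support has measure 1. Let S consist of the vectors w in the block with ⟨w, y⟩ = 1. Rounding down loses less than one copy per class, so

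$$|S|\ge2N(t+1)-N\ge2Nt .$$

Since ‖Σ_{w∈S} w‖ ≥ Σ_{w∈S} ⟨w, y⟩ = |S|, we get val(S) ≥ |S| ≥ 2Nt.

In the NO case, take any unit vector y. By Lemma 4 and (7), the number of vectors with |⟨w, y⟩| ≥ τ is at most

$$2\cdot2N\cdot\frac{16\cdot4}{\beta\tau^2}=\frac{R^2}{\tau^2},\qquad\text{where } R^2=\frac{256N}{\beta}.$$

Hence every set S in the block satisfies

$$\sum_{w\in S}\langle w,y\rangle\le\int_0^\infty\min\{|S|,R^2/\tau^2\}\,d\tau=2R\sqrt{|S|}.$$

Maximizing over y gives val(S) ≤ 4R² = 1024N/β.

*All blocks.* Place K − 1 copies of the block in mutually orthogonal subspaces. Add zero vectors until there are exactly N³ vectors. Property 1 is immediate. For property 2, let S_b be the part of S in block b. By orthogonality,

$$\Big\|\sum_{w\in S}w\Big\|^2=\sum_b\Big\|\sum_{w\in S_b}w\Big\|^2\le4R^2\sum_b|S_b|\le4R^2|S| .$$

This completes the proof. □

**Lemma 6.** *Given rational vectors w₁, …, w_M ∈ ℝ^d with sum zero, we can construct in polynomial time two-class predictions on d probes, all in [1/4, 3/4], and a number λ > 0, such that every nonempty S satisfies*

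$$2\lambda\,\mathrm{val}(S)\le g(S)\le4\lambda\,\mathrm{val}(S).$$

*Proof.* Choose a rational θ > 0 with θ|w_i(x)| ≤ 1/4 for all i and x. On probe x, let node i predict class 1 with probability 1/2 + θw_i(x). The global average predicts 1/2 on every probe. Pinsker's inequality and the χ² bound give

$$2a^2\le\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+a)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le4a^2 .$$

Apply this with a = θ Σ_{i∈S} w_i(x)/|S|, and average over x. The claim follows with λ = θ²/(Md). □

*Proof (Theorem 2).* Given a formula and t, apply Lemmas 5 and 6 with M = N³ and K = K(M). Run the assumed algorithm. Accept if some returned cluster has val > 1024N/β. Here we may take β rational, so the test is exact.

In the NO case we never accept.

In the YES case, the K − 1 sets of Lemma 5 and their complement show that OPT_K ≥ 4λ(K − 1)Nt. With probability at least 2/3, some returned cluster S has g(S) ≥ OPT_K/(αK′). By Lemma 6,

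$$\mathrm{val}(S)\ge\frac{(K-1)Nt}{\alpha K'}\ge\frac{Nt}{2\rho}.$$

We therefore solve ε₀-gap 3SAT in time N^{O(1)} whenever

$$t>2048\,\rho(M)/\beta. \tag{8}$$

It remains to choose t.

- For (a), a large constant t satisfies (8), and N is polynomial in m.
- For (b), take t = ⌈(log m)^{1/ε}⌉. Then log M = O(t log m) = O(t^{1+ε}). So ρ = O(t^{1−ε²}), and (8) holds for large m. The running time is 2^{polylog m}.
- For (c), take t = ⌈ξm⌉ for a small constant ξ > 0. The bound N ≤ (e(135m + t)/t)^t gives log N ≤ t log(370/ξ). For small enough ξ, the running time N^{O(1)} is therefore O(2^{ζm}). With ξ fixed, log M = O(t), so ρ = o(t). Thus (8) holds for large m, contradicting Assumption 1. □

*Proof (Corollary 3).* By Lemma 6, the trace objective and the gain of the associated predictions agree up to a common scale and a factor of two, on every partition. Running GainCut on those predictions gives the upper bound. For the lower bound, repeat the proof of Theorem 2 directly on the vectors of Lemma 5.

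Finally, take K = 2 in Lemma 5 and put H = WWᵀ. This matrix is positive semidefinite and has zero row sums. By Cauchy–Schwarz, disc(H) = max_S val(S). This quantity is at least 2Nt in the YES case and at most 1024N/β in the NO case. The same three choices of t apply. □
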